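# How Short Can a Valid Off-Policy Confidence Interval Be when Reusing Old Data? An $n^{3/2}\log K$ Threshold for $K$-Valued Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu et al. (2023) reuse old data in nonstationary off-policy evaluation by building a reward prediction for a doubly robust (DR) estimator. We ask how much more any use of old data can achieve, if the confidence interval must stay valid however the rewards have changed. We consider finite contextual bandits with bounded importance weights and deterministic rewards taking $K$ values. The current rewards may have any distribution given the old data.

We prove that, at the scale $n^{-1/2}$, no valid lower confidence bound from $n$ new samples is tighter on average than the DR bound whose prediction was optimally trained on $M\gg n^{3/2}\log K$ extra current samples. This threshold is sharp in both $n$ and $K$. For $M\ll n^{3/2}\log K$, we construct environments where that DR interval has length of order $n^{-1/2}$ and a valid interval has length $o(n^{-1/2})$. For binary rewards, nonzero weights bounded below, and squared prediction error of typical and expected order $m^{-\gamma}$ after $m$ samples, with $0<\gamma<1$, the smallest length that any environment permits has order $n^{-(1+2\gamma)/(2+\gamma)}$. The DR rate is $n^{-(1+\gamma)/2}$.

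## 1 INTRODUCTION

In nonstationary off-policy evaluation (OPE), there is usually much old data and little current data. Pooling them can destroy the coverage of a confidence interval (CI). Liu et al. (2023) avoid this by using the old data only to predict rewards inside a regression-assisted DR estimator. A poor prediction then costs length, but not large-sample coverage.

Old data can reveal more than a prediction. It can reveal constraints that link the rewards of different context-action pairs, even when each reward is unpredictable. A lower bound for all uses of old data must therefore allow arbitrary dependence among the rewards.

The lower bounds we know do not cover this case. The bound of Godambe and Joshi (1965) concerns unbiased estimators and independent outcomes. Mukerjee and Sengupta (1989) and Théberge (2022) exploit correlated outcomes, with optimality results for linear estimators. Aronow and Lopatto (2026) cover nonlinear unbiased estimators, in the worst case over a product set. In OPE, the closest result is by Mou et al. (2022). They show that failing to learn the reward function increases the local minimax risk, even without noise, under shattering-type conditions on the function class.

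A separate literature compares certification with learning. Testing can need fewer samples than learning (Kearns and Ron, 2000), and birthday arguments bound the gap by a square in related problems (Gollakota et al., 2023; Dughmi and Pour, 2026). For CIs with $K$-valued rewards and bounded weights, we find that the exponent is $3/2$. Our contributions are:

1. a lower bound with a sharp constant for all valid CIs and all reward models, in terms of the prediction error after $M\gg n^{3/2}\log K$ samples (Theorem 2);
2. environments showing that neither $n^{3/2}$ nor $\log K$ can be reduced (Theorem 3);
3. the best possible rate for power-law learning curves, when rewards are binary and nonzero weights are bounded below (Theorem 4).

## 2 PROBLEM SETUP

**Notation.** Let $\mathcal U=\mathcal S\times\mathcal A$ be a finite population of units $u=(s,a)$. Let $P$ be the context distribution, $\pi_b$ the behavior policy and $\pi$ the target policy, all known. Put
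$$\mu(u)=P(s)\pi_b(a|s)>0,\qquad w(u)=\frac{\pi(a|s)}{\pi_b(a|s)}\le W .$$
Then $\sum_u\mu w=1$. A reward function is a map $r:\mathcal U\to\mathcal Y$, where $\mathcal Y\subset[0,1]$ has at most $K$ elements and $K\ge2$. The policy value is $J(r)=\sum_u\mu wr$. A draw is a pair $(u,r(u))$ with $u\sim\mu$.

We write $\|h\|^2=\sum_u\mu w^2h^2$. We fix $\alpha\in(0,1/2)$ and let $z_\alpha=\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard normal distribution function.

**Nonstationary OPE.** As in Liu et al. (2023), rewards change between known periods, inference is conditional on the old data, and the current period supplies $n$ independent draws. An interval $\mathrm{CI}=[\mathrm{CI}^-,\mathrm{CI}^+]\subset[0,1]$ is *valid* if
$$\Pr\nolimits_r\big(J(r)\in\mathrm{CI}\big)\ge1-\alpha\qquad\text{for every } r:\mathcal U\to\mathcal Y .$$
A lower confidence bound is the case $\mathrm{CI}^+=1$.

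Let the *model* $\xi$ be the conditional law of the current reward function given the old data. We make no assumption on $\xi$. The interval may be randomized and may use $\xi$ and the old data in any way. Coverage is required for every $r$, while length is averaged over $r\sim\xi$. A *problem* consists of $\mathcal U,P,\pi_b,\pi,\mathcal Y$ and $\xi$, all of which may vary with $n$.

**The learning curve.** Let $T_m$ be the first $m$ terms of a separate sequence of draws from the current reward function. Define
$$f_m=\mathrm E[r\mid T_m],\qquad V_m=\mathrm E\big[\|r-f_m\|^2\mid T_m\big],\qquad L(m)=\mathrm EV_m,\qquad\sigma(m)=\mathrm E\sqrt{V_m}.$$
Thus $f_0$ is the best prediction from old data alone. Since $V_m$ is a supermartingale, $L$ and $\sigma$ are nonincreasing. Also $\sigma^2\le L\le W$.

## 3 BACKGROUND

### 3.1 The Difference and Regression-Assisted DR Estimators

For a prediction $f$ that does not use the $n$ draws, the difference estimator is
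$$\hat J_f=J(f)+\frac1n\sum_{i=1}^n w(u_i)\big(r(u_i)-f(u_i)\big).$$
This is the DR estimator for a known context distribution. It is unbiased, with variance
$$\frac1n\Big(\|r-f\|^2-\big(J(r)-J(f)\big)^2\Big).\tag{1}$$
Liu et al. (2023) take $f=\phi^\top\hat\beta$, with features $\phi$ built from old data and $\hat\beta$ fitted on the current draws. They show that (1), at the population coefficient, is the asymptotic variance, and they use the resulting Wald interval.

### 3.2 An Oracle Benchmark

The *$M$-oracle* uses $f=f_M$. It knows $\xi$ and receives $M$ extra current draws, which it uses only for the prediction. For a standard normal $Z$, let
$$\kappa_\alpha=\mathrm E(z_\alpha+Z)_+=\int_0^\infty\Phi(z_\alpha-h)\,dh .$$
By (1) and Jensen's inequality, the oracle's two-sided Wald interval has expected length at most $2z_{\alpha/2}\sigma(M)/\sqrt n$. By the central limit theorem for bounded summands, its one-sided Wald bound satisfies
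$$\sqrt n\,\mathrm E\big(J(r)-\mathrm{CI}^-\big)_+\le\kappa_\alpha\sigma(M)+o(1).\tag{2}$$

## 4 SHORT INTERVALS WITHOUT REWARD PREDICTION

The benchmark leads to our main question:

*How many extra samples must the oracle receive before no valid interval can improve on it?*

One might expect the answer to be of order $n$. This section gives an interval for which it is much larger. Throughout the section, $\mathcal A=\{0,1\}$ and both policies are uniform, so $w\equiv1$.

### 4.1 The Paired Environment

In every period, each context $s$ draws a new independent fair bit $\theta_s$, and $r(s,a)=\theta_s\oplus a$. Each user likes exactly one of two items, and the preference changes over time.

Suppose there are $d$ equally likely contexts. Then $V_M\ge(1-M/d)/4$, so prediction is nearly useless for $M\ll d$. Regression on old data does not help either. The projection of $r-1/2$ onto a fixed $j$-dimensional space has expected squared norm at most $j/(4d)$.

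Yet $J(r)=1/2$ under the model. The difficulty is to verify this value, and repeated contexts allow such a check long before $r$ can be learned.

### 4.2 The Collision Interval

We describe the check in a form that also covers larger alphabets. Suppose each $y\in\mathcal Y$ has a leading bit $e(y)\in\{0,1\}$ with $|y-e(y)|\le1/n$. An observation $(s,a,y)\in\mathcal U\times\mathcal Y$ *reports* the bit $e(y)\oplus a$. The contexts are partitioned into blocks, and certain pairs of observations within a block are said to *conflict*. We require:

- **(C1)** No conflict occurs when $r\sim\xi$.
- **(C2)** Suppose two observations have the same context, in block $B$, and different reports. Then $B$ has a subset of mass at least $P(B)/20$ on which every observation conflicts with one of the two.

In the paired environment, blocks are single contexts, and observations conflict when their reports differ. Both conditions hold.

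Choose a set $H$ that is a union of blocks, each of mass at least $p$. Raise an *alarm* if the draws with contexts in $H$ contain a conflict or a reward outside $\mathcal Y$. After an alarm, output Hoeffding's interval of level $1-\alpha/4$. Otherwise, writing $y_i$ for the observed rewards, output
$$\frac{P(H)}2+\frac1n\sum_{i=1}^ny_i\mathbf 1\{s_i\notin H\}\ \pm\ \left[C_\alpha\Big(\frac1n+\frac1{n^2p}\Big)+2\sqrt{\frac{P(H^c)}{\alpha n}}\right],\tag{3}$$
where $C_\alpha=6000\log(4/\alpha)$. Clip the endpoints to $[0,1]$.

**Theorem 1 (Validity of the collision interval).** Under (C1) and (C2), this interval has coverage at least $1-\alpha$ for all rewards in $[0,1]$, deterministic or stochastic. When $r\sim\xi$, no alarm occurs, so its half-length is at most the bracket in (3).

All proofs are in Appendix A.

## 5 THEORETICAL ANALYSIS

In the paired environment with $n\ll d\ll n^{3/2}$, the collision interval has length $o(n^{-1/2})$. Our main result shows that, for binary rewards, no model and no interval can go past this exponent.

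**Theorem 2 (Lower bound for every model).** Fix $W$ and $\alpha$. Take any sequence of problems and any $M=M_n$ with $M/(n^{3/2}\log K)\to\infty$. Every sequence of valid intervals satisfies
$$\sqrt n\,\mathrm E\big(J(r)-\mathrm{CI}^-\big)_+\ge\kappa_\alpha\sigma(M)-o(1),\qquad \sqrt n\,\mathrm E|\mathrm{CI}|\ge2\kappa_\alpha\sigma(M)-o(1).$$
The constant $\kappa_\alpha$ cannot be increased in either inequality.

The first inequality matches (2). At the 95% level, $\kappa_\alpha/z_{\alpha/2}\approx0.85$, so the second leaves a gain of about 15% over the oracle's Wald interval. This is the gain of Pratt (1961), which is already available for a normal mean.

In particular, suppose $\sigma(0)-\sigma(M)\to0$. Then no valid lower bound improves, to first order, on the difference estimator with the best prediction from old data.

**Theorem 3 (The threshold is sharp).** Let $n\ge3$, $K\ge2$, $M\ge1$ and $\eta\in(0,1)$. There is a problem with two actions, $w\equiv1$ and at most $K$ reward values such that
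$$\sigma(M)\ge(1-\eta)\Big(\frac12-\frac1n\Big),$$
and a valid interval that, almost surely under $\xi$, satisfies
$$|\mathrm{CI}|\le C\Big(\frac1n+\frac{M}{\eta\,n^2\log K}\Big).$$
The constant $C$ depends only on $\alpha$.

If $M=o(n^{3/2}\log K)$, let $\eta\to0$ slowly. Then $\sigma(M)$ tends to $1/2$, its largest possible value when $w\equiv1$, while $\sqrt n|\mathrm{CI}|\to0$. In these problems $|J(r)-1/2|\le1/n$, so the second term of (1) is negligible and the oracle's interval has length of order $n^{-1/2}$.

Taking $\log K\ge M/n$ with $\eta$ fixed gives length $O(1/n)$, however large $M$ is. For real rewards of unlimited precision, no function of $n$ alone can replace the threshold.

**Power-law learning curves.** When the prediction error vanishes, the question becomes one of rates.

**Theorem 4 (The best possible rate).** Fix $\gamma\in(0,1)$. Consider sequences of problems with $\mathcal Y=\{0,1\}$, weights in $\{0\}\cup[1/W,W]$, and
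$$c_1m^{-\gamma}\le\sigma(m)^2\le L(m)\le c_2m^{-\gamma}\qquad(1\le m\le n^2)\tag{4}$$
for constants $c_1,c_2>0$ and all large $n$.

1. In every such sequence, valid intervals satisfy $\mathrm E|\mathrm{CI}|\ge c\,n^{-(1+2\gamma)/(2+\gamma)}$ for large $n$. Here $c>0$ depends only on $\alpha,\gamma,W,c_1,c_2$.
2. For some such sequence, there are valid intervals with $|\mathrm{CI}|\le C\,n^{-(1+2\gamma)/(2+\gamma)}$ almost surely under $\xi$. Here $c_1,c_2$ depend only on $\gamma$, and $C$ only on $\alpha,\gamma$.

In the example for part 2, the $n$-oracle has expected standard error $\sigma(n)/\sqrt n\asymp n^{-(1+\gamma)/2}$. At $\gamma=1/2$, the DR rate $n^{-3/4}$ can thus be improved to $n^{-4/5}$, and no problem in the class permits more.

**Where the exponent comes from.** Conditioning on a random sample weakens the remaining dependence. This is the pinning argument of Montanari (2008) and Raghavendra and Tan (2012). Used directly, it needs about $n^2\log K$ samples to make all $n$ observations nearly independent.

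We need less than independence. To move the value by $n^{-1/2}$, it suffices to overwrite about $\sqrt n$ observed rewards, and only these must be nearly independent of the rest. Each costs about $(n/M)\log K$ in relative entropy. Lemma 3 makes this precise while keeping the overwritten positions hidden, which is needed to reach the scale $n^{-1/2}$.

## 6 CONCLUSION

For $K$-valued deterministic rewards and bounded weights, the most that a valid interval can gain over DR corresponds to training the prediction on about $n^{3/2}\log K$ current samples. The sharpness statements are over all models, and we do not determine the optimal length for each individual model. The constructions are meant to locate this limit, and we have not optimized their constants.

## A TECHNICAL DETAILS

### A.1 Proof of Theorem 1

Let $J_H=\mathrm E[y\mathbf 1\{s\in H\}]$ for one draw. We show that
$$\Big|J_H-\frac{P(H)}2\Big|>C_\alpha\Big(\frac1n+\frac1{n^2p}\Big)\quad\Longrightarrow\quad\Pr(\text{no alarm})\le\frac\alpha2.\tag{5}$$
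This suffices. By Chebyshev's inequality, the average in (3) misses $J-J_H$ by more than $2\sqrt{P(H^c)/(\alpha n)}$ with probability at most $\alpha/4$. Hoeffding's interval fails with probability at most $\alpha/4$. The length claim follows from (C1).

*Rewards outside $\mathcal Y$.* If $\Pr(s\in H,\,y\notin\mathcal Y)>\log(2/\alpha)/n$, the conclusion of (5) is immediate. Otherwise, replace such rewards by a fixed element of $\mathcal Y$. This moves $J_H$ by at most $\log(2/\alpha)/n$, and a sample with no alarm is unchanged. We work with the modified rewards.

*Exposed observations.* Call an observation in block $B$ *exposed* if a new draw conflicts with it with probability at least $P(B)/40$. By (C2), two observations with the same context and different reports cannot both be unexposed. So at each context, there is a report value for which all observations are exposed.

Let $x_a$ be the probability of reporting 1 at $(s,a)$. Then
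$$\Big|\mathrm E[e(y)\mid s]-\frac12\Big|=\frac{|x_0-x_1|}2\le\min\Big\{\frac{x_0+x_1}2,\ 1-\frac{x_0+x_1}2\Big\}\le\Pr(\text{exposed}\mid s).$$
Let $\rho_B$ be the probability that a draw is exposed and lies in $B$, and let $\rho=\sum_{B\subset H}\rho_B$. Summing over contexts gives $\rho\ge|J_H-P(H)/2|-1/n$.

*Detection.* Take two independent samples, each of size $\mathrm{Poisson}(n/4)$. Different blocks are then independent. Put $x=n\rho_B/4$ and $x'=nP(B)/160$. The first sample has an exposed observation in $B$ with probability $1-e^{-x}$. Given this, the second has a conflicting observation with probability at least $1-e^{-x'}$. Moreover,
$$1-(1-e^{-x})(1-e^{-x'})\le\exp\big(-\min\{x,x',xx'\}/8\big).$$
If $\min\{x,x'\}\ge2$, this follows by bounding the left side by $2e^{-\min\{x,x'\}}$. Otherwise it follows from $1-e^{-x}\ge\min\{x,1\}/2$.

Since $x'\ge x/40$ and $x'\ge np/160$, we have $\min\{x,x',xx'\}\ge x\min\{1,np\}/160$. The pooled sample has at most $n$ draws with probability at least $1/2$, and adding draws cannot remove a conflict. Multiplying over blocks therefore gives
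$$\Pr(\text{no conflict in $H$ among $n$ draws})\le2\exp\big(-n\rho\min\{1,np\}/5120\big).$$
Under the hypothesis of (5), $\rho\ge5120\log(4/\alpha)\big(1/n+1/(n^2p)\big)$. The last bound is then at most $\alpha/2$. ∎

### A.2 Proof of Theorem 2

The following setup and lemmas are also used for Theorem 4.

*Poisson sample size.* Let $\lambda=n+n^{2/3}\le2n$. Given $\mathrm{Poisson}(\lambda)$ draws, order them randomly and apply the interval to the first $n$. Output $[0,1]$ if there are fewer than $n$. This preserves validity and changes the expectations in the theorems by at most $\exp(-n^{1/3}/4)$. We therefore work with the Poisson sample, recorded as its vector of counts on $\mathcal U\times\mathcal Y$.

*Conditioning.* By monotonicity of $\sigma$, we may round $M$ down to a multiple of 4. For large $n$, $M\ge4n$. Draw $m$ uniformly from $\{M/2+1,\dots,M\}$, independently of everything else, and let $\mathcal G$ be generated by $(m,T_m)$. Write
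$$f=f_m,\quad\underline f=f_{m-n},\quad V=V_m,\quad J_0=\mathrm E[J(r)\mid\mathcal G],\quad L_*=L(M/4),$$
and $q_u(y)=\Pr(r(u)=y\mid\mathcal G)$. Note that $\mathrm E\sqrt V\ge\sigma(M)$.

Let $\bar q_u$ be the posterior of $r(u)$ after adding $\mathrm{Poisson}(2\lambda)$ draws to $T_m$, and let $\bar f(u)$ be its mean. Sums over $y$ are restricted to $q_u(y)>0$. Finally, let $\psi(x)=x\log x-x+1$. This function is convex, $\psi(0)=1$, and $0\le\psi(x)\le(x-1)^2$.

**Lemma 1 (Pinning).**

(a) $\mathrm E(J(r)-J_0)^2\le4L_*/M$.

(b) $\mathrm E\|f-\underline f\|^2\le2nL_*/M$, $\ \mathrm E\|\bar f-f\|^2\le8nL_*/M$, and $\mathrm E\sum_u\mu^2w^2\operatorname{Var}(r(u)\mid\mathcal G)\le2L_*/M$.

(c) $\mathrm E\sum_u\mu w\,\mathrm{KL}(\bar q_u\|q_u)\le8n\log K/M$.

(d) For a bounded function $F$ on $[0,1]^2$, put $S(h)=\sum_u\mu w^2F(h(u),r(u))$. Then
$$\mathrm E\big|S(f)-\mathrm E[S(f)\mid\mathcal G]\big|\le2\,\mathrm E|S(f)-S(\underline f)|+\frac{2W}{\sqrt n}\Big(\mathrm E\sum_u\mu w^2F(\underline f,r)^2\Big)^{1/2}.$$

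*Proof.* For (a), apply the difference estimator with prediction $f_{M/4}$ to draws $M/4+1,\dots,M/2$. It is $\mathcal G$-measurable, with mean squared error at most $4L_*/M$. The conditional mean $J_0$ does at least as well.

For (b) and (c), let $h\ge0$ be a nonincreasing sequence, and let $i$ be uniform on $M/2$ consecutive integers, all at least $M/4$. Telescoping gives
$$\mathrm E[h(i)-h(i+j)]\le2j\,h(M/4)/M .$$
If $j$ is random and independent of $i$, the bound holds with $\mathrm Ej$ in place of $j$.

We have $L(i)-L(i+j)=\mathrm E\|f_{i+j}-f_i\|^2$, which gives the first two bounds in (b). For the third, take $j=1$. With probability $\mu(u)$ the next unit drawn is $u$, and then $f_{m+1}(u)=r(u)$.

For (c), take $h(i)=\sum_u\mu w\,\mathsf H(r(u)\mid T_i)\le\log K$, where $\mathsf H$ is conditional entropy. Its decrement is the expected weighted KL divergence between the two posteriors.

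For (d), let $\hat S$ be the average of $w^2F(\underline f,r)$ over the last $n$ draws of $T_m$. It is $\mathcal G$-measurable. Given $r$, $m$ and $T_{m-n}$, it has mean $S(\underline f)$ and variance at most $n^{-1}W^2\sum_u\mu w^2F(\underline f,r)^2$. The left side of (d) is at most $2\mathrm E|S(f)-\hat S|$, and the triangle inequality finishes the proof. ∎

**Lemma 2 (Mixed Poisson vectors).** Let $\Lambda$ be a nonnegative random vector with finitely many coordinates and finitely many possible values. Given $\Lambda$, let $N\sim\mathrm{Poi}(\Lambda)$ have independent Poisson coordinates. Let $\nu\ge0$ be deterministic, with $\Lambda_j=0$ almost surely whenever $\nu_j=0$. Then
$$\mathrm{KL}\big(\mathrm{law}(N)\,\|\,\mathrm{Poi}(\nu)\big)\le\sum_{j:\nu_j>0}\nu_j\,\mathrm E\,\psi\big(\mathrm E[\Lambda_j\mid N]/\nu_j\big).$$

*Proof.* We use the modified logarithmic Sobolev inequality of Wu (2000). For a positive integrable function $G$, with $\mathrm E_\nu$ denoting expectation under $N\sim\mathrm{Poi}(\nu)$ and $e_j$ the $j$-th unit vector, it states that
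$$\mathrm E_\nu[G\log G]-\mathrm E_\nu G\,\log\mathrm E_\nu G\le\sum_j\nu_j\,\mathrm E_\nu\Big[G(N)\,\psi\Big(\frac{G(N+e_j)}{G(N)}\Big)\Big].$$
The density of our mixture is $G(k)=\mathrm E\prod_j(\Lambda_j/\nu_j)^{k_j}e^{\nu_j-\Lambda_j}$. By Bayes' rule, $G(k+e_j)=G(k)\,\mathrm E[\Lambda_j\mid N=k]/\nu_j$. Substitution gives the claim.

If $G$ has zeros, apply the inequality to $G+\tau$ and let $\tau\downarrow0$. Here $G(k)=0$ implies $G(k+e_j)=0$. Adding $\tau$ does not increase the right side, because $(x,x')\mapsto x\psi(x'/x)$ is convex, homogeneous and zero on the diagonal. ∎

**The perturbation.** Take a $\mathcal G$-measurable function $g:\mathcal U\times\mathcal Y\to[0,\varepsilon W]$, where $\varepsilon$ is a constant with $\varepsilon W<1$. Put
$$g_q(u)=\sum_yq_u(y)g(u,y),\qquad\zeta(u)=g(u,r(u))-g_q(u).$$
Construct $r'$ from $r$, independently at each unit. With probability $q_u(y)g(u,y)$, overwrite $r(u)$ by $y$. With probability $1-g_q(u)$, keep it. Then
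$$\mathrm E[J(r')\mid\mathcal G,r]=J(r)+\sum_u\mu w\sum_yq_u(y)g(u,y)\big(y-r(u)\big).\tag{6}$$
Also $\mathrm E[(r'(u)-r(u))^2\mid\mathcal G]\le2\varepsilon W\operatorname{Var}(r(u)\mid\mathcal G)$. Independence and Lemma 1(b) give
$$\mathrm E\operatorname{Var}\big(J(r')\mid\mathcal G,r\big)\le4\varepsilon WL_*/M.\tag{7}$$

We compare three laws of the sample, all conditional on $\mathcal G$:

- $\mathbb P$: rewards are given by $r$, and unit $u$ is drawn at rate $\lambda\mu(u)$.
- $\mathbb Q$: rewards are given by $r'$, with the same rates.
- $\mathbb T$: rewards are given by $r$, and unit $u$ is drawn at rate $\lambda\mu(u)(1+\zeta(u))$.

Length is measured under $\mathbb P$, and validity applies under $\mathbb Q$. The auxiliary law $\mathbb T$ links the two.

**Lemma 3 (Overwriting is close to reweighting).** We have $\mathrm{TV}(\mathbb Q,\mathbb T)\le\Delta+\sqrt{\Delta/2}$, where
$$\Delta=\lambda\sum_{u,y}\mu(u)q_u(y)g(u,y)\,\mathrm E\Big[\psi\Big(\frac{\bar q_u(y)}{q_u(y)}\Big)\,\Big|\,\mathcal G\Big].$$

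*Proof.* Condition on $\mathcal G$ throughout. Define
$$\Lambda(u,y)=\lambda\mu(u)\mathbf 1\{r(u)=y\},\qquad\nu(u,y)=\lambda\mu(u)q_u(y)g(u,y).$$
Given $r$, let $N_0,N_1,N_1'$ be independent Poisson vectors with means $(1-g_q)\Lambda$, $g\Lambda$ and $\nu$. Then $N_0+N_1$ has law $\mathbb T$. Let $\mathbb Q'$ be the law of $N_0+N_1'$.

*Step 1: $\mathrm{TV}(\mathbb Q,\mathbb Q')\le\Delta$.* The law $\mathbb Q'$ results from sampling from $r$ and applying the overwriting rule independently to each draw. Define $r'(u)$ as the result for the first draw of $u$, using an unobserved trial if $u$ is not drawn. This $r'$ has the required law and is independent of the units drawn, so we have a coupling with $\mathbb Q$.

The two samples differ only if some unit is drawn at least twice and one of its draws changes value. Given $r$, a draw of $u$ changes with probability $c(u)=\sum_{y\ne r(u)}q_u(y)g(u,y)$. A Poisson variable $X$ with mean $x$ satisfies $\mathrm E[X\mathbf 1\{X\ge2\}]=x(1-e^{-x})$. Hence
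$$\mathrm{TV}(\mathbb Q,\mathbb Q')\le\sum_u\lambda\mu(u)\big(1-e^{-\lambda\mu(u)}\big)\mathrm Ec(u).$$
The extra draws defining $\bar q$ contain $u$ with probability $1-e^{-2\lambda\mu(u)}$, independently of $r$. On that event, $\bar q_u(y)=0$ for all $y\ne r(u)$. Since $\psi(0)=1$ and $\psi\ge0$, the last sum is at most $\Delta$.

*Step 2: $\mathrm{KL}(\mathbb T\|\mathbb Q')\le\Delta$.* The vector $N_1'$ is independent of $N_0$. Apply data processing, the chain rule, and Lemma 2 conditionally on $N_0$:
$$\mathrm{KL}(\mathbb T\|\mathbb Q')\le\mathrm E\,\mathrm{KL}\big(\mathrm{law}(N_1\mid N_0)\,\|\,\mathrm{Poi}(\nu)\big)\le\sum_{u,y}\nu(u,y)\,\mathrm E\,\psi\Big(\frac{\Pr(r(u)=y\mid N_0,N_1)}{q_u(y)}\Big).$$
We can generate $(N_0,N_1)$ from the $\mathrm{Poisson}(2\lambda)$ extra draws. Assign a draw $(u,y)$ to $N_0$ with probability $(1-g_q(u))/2$, assign it to $N_1$ with probability $g(u,y)/2$, and otherwise discard it. This uses no further information about $r$. Thus $\Pr(r(u)=y\mid N_0,N_1)=\mathrm E[\bar q_u(y)\mid N_0,N_1]$, and Jensen's inequality bounds the sum by $\Delta$.

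Pinsker's inequality completes the proof. ∎

**Proof of Theorem 2.** Fix $t\in\mathbb R$ and put $\varepsilon=|t|/\sqrt n$. Choose $g(u,y)=\varepsilon w(u)y$ if $t\ge0$, and $g(u,y)=\varepsilon w(u)(1-y)$ if $t<0$. In both cases $\zeta=tw(r-f)/\sqrt n$.

*Step 1: the value moves by $tV/\sqrt n$.* The shift in (6) equals $tV/\sqrt n+\varepsilon S(f)$. Here $S$ is as in Lemma 1(d), with $F(x,y)=x(x-y)$ for $t\ge0$ and $F(x,y)=(1-x)(x-y)$ for $t<0$. In both cases $\mathrm E[S(f)\mid\mathcal G]=0$.

These two functions, and also $F(x,y)=(x-y)^2$, are bounded by 1 and are 2-Lipschitz in $x$. For each, $|S(f)-S(\underline f)|\le2\sqrt W\|f-\underline f\|$. So the bound in Lemma 1(d) tends to zero by Lemma 1(b). Together with Lemma 1(a) and (7), this gives
$$\mathrm E\big|\sqrt n(J(r')-J_0)-tV\big|\to0,\qquad\mathrm E\big|\|r-f\|^2-V\big|\to0.\tag{8}$$

*Step 2: coverage transfers to $\mathbb T$.* We have $g\le\varepsilon w$ and $\sum_yq_u\psi(\bar q_u/q_u)=\mathrm{KL}(\bar q_u\|q_u)$. Lemma 1(c) gives
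$$\mathrm E\Delta\le16|t|\,n^{3/2}\log K/M\to0 .$$
Fix $\tau>0$. Let $A_t$ be the event that $\mathrm{CI}$ comes within $\tau/\sqrt n$ of $J_0+tV/\sqrt n$. Validity for every value of $r'$, together with (8), gives $\mathbb Q(A_t)\ge1-\alpha-o_P(1)$. By Lemma 3,
$$\mathbb T(A_t)\ge1-\alpha-o_P(1).\tag{9}$$

*Step 3: comparison with $\mathbb P$.* Given $(\mathcal G,r)$, the log likelihood ratio of $\mathbb T$ to $\mathbb P$ is
$$\ell=\sum_i\log(1+\zeta(u_i))-\lambda\sum_u\mu\zeta .$$
Under $\mathbb P$, its conditional characteristic function at $x$ is
$$\exp\Big(\lambda\sum_u\mu\big[(1+\zeta)^{\mathrm ix}-1-\mathrm ix\zeta\big]\Big)=\exp\Big(-\tfrac12(x^2+\mathrm ix)\,t^2\|r-f\|^2+o(1)\Big).$$
The remainder is uniform in $(\mathcal G,r)$ because $|\zeta|\le W|t|/\sqrt n$.

Take any sequence of realizations of $\mathcal G$ along which the error in (9) and $\mathrm E[\,|\|r-f\|^2-V|\mid\mathcal G]$ both vanish. Since $V\le W$, every subsequence has a further subsequence on which $|t|\sqrt V$ converges, say to $h$. There, $\ell$ converges in law to $\mathcal N(-h^2/2,h^2)$. With $c=\exp(h^2/2-hz_\alpha)$,
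$$\mathbb T(A_t)\le c\,\mathbb P(A_t)+1-\mathrm E_{\mathbb P}\min\{e^\ell,c\}=c\,\mathbb P(A_t)+1-\alpha-c\,\Phi(z_\alpha-h)+o(1).$$
By (9), $\liminf\mathbb P(A_t)\ge\Phi(z_\alpha-h)$. Both error terms vanish in probability, so
$$\mathbb P(A_t)\ge\Phi\big(z_\alpha-|t|\sqrt V\big)-o_P(1).\tag{10}$$

*Step 4: integration.* We integrate over $t$, following Pratt (1961). For every $R>0$,
$$\sqrt n\,(J_0-\mathrm{CI}^-)_++\tau\ge V\int_{-R}^0\mathbf 1_{A_t}\,dt,\qquad\sqrt n\,|\mathrm{CI}|+2\tau\ge V\int_{-R}^R\mathbf 1_{A_t}\,dt .$$
Moreover,
$$V\int_0^R\Phi(z_\alpha-t\sqrt V)\,dt\ge\kappa_\alpha\sqrt V-\frac1R\int_0^\infty h\,\Phi(z_\alpha-h)\,dh .$$
Take expectations and apply (10) with dominated convergence. Use $\mathrm E\sqrt V\ge\sigma(M)$, and replace $J_0$ by $J(r)$ using Lemma 1(a). Letting $n\to\infty$, and then $R\to\infty$ and $\tau\to0$, proves both inequalities.

*Sharpness of the constant.* Let $w\equiv1$ and $\mathcal Y=\{0,1\}$. Let the rewards be independent fair bits on $d\gg M$ equally likely units. Then $\sigma(M)\to1/2$, and $\sqrt n(J(r)-1/2)\to0$ in $L^2$.

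For any $r$, the sample mean $\hat J$ is a binomial proportion. There are $z_n\to z_\alpha$ such that each event $\pm(\hat J-J)>z_n/(2\sqrt n)$ has probability at most $\alpha$ for all $J$. This follows from Chebyshev's inequality when $J(1-J)$ is small, and from the Berry–Esseen theorem otherwise.

The lower bound $\hat J-z_n/(2\sqrt n)$ is therefore valid. So is Pratt's interval, the convex hull of $\{1/2\}$ and $[\hat J\pm z_n/(2\sqrt n)]$, since each $J$ can be missed on only one side. By the central limit theorem and bounded second moments, the two scaled expectations tend to $\kappa_\alpha/2$ and $\kappa_\alpha$, respectively. ∎

### A.3 Proof of Theorem 3

If $K<2^{70}$, use the paired environment with $d=\lceil M/\eta\rceil$ equally likely contexts. Then $V_M\ge(1-\eta)/4$. Theorem 1 with $H=\mathcal S$ and $p=1/d$ gives the length bound, since $\log K$ is bounded.

Otherwise, let $b\ge35$ be the largest odd integer with $2^{2b}\le K$, so that $b\asymp\log K$. We use secret sharing from linear codes (Massey, 1993; Chen et al., 2007), with pairwise checks in the spirit of Ben-Or et al. (1988).

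*The code.* Let $\mathcal C$ be a uniformly random subspace of $\mathbb F_2^{b+1}$ of dimension $(b+1)/2$. A nonzero vector lies in $\mathcal C$ with probability below $2^{-(b+1)/2}$, and the same holds for $\mathcal C^\perp$. At most $2^{0.47(b+1)}$ vectors have weight at most $(b+1)/10$. Since $2\cdot2^{-0.03(b+1)}<1$, we can fix $\mathcal C$ so that both $\mathcal C$ and $\mathcal C^\perp$ have minimum distance above $(b+1)/10$.

Index the coordinates by $0,\dots,b$. By the dual distance, any set of at most $(b+1)/10$ coordinates of a uniform codeword consists of independent fair bits. In particular, we can fix $\omega\in\mathcal C$ with $\omega_0=1$.

*The environment.* Identify the elements $(\theta,\chi)$ of $\mathcal C\times\mathbb F_2^b$ with distinct numbers in $[0,1]$, each within $1/n$ of its leading bit $\theta_0$. These numbers form $\mathcal Y$, and $|\mathcal Y|\le2^{2b}\le K$.

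Take $d=b\lceil21M/(\eta b)\rceil$ equally likely contexts, in blocks of size $b$. In each period, each block $\{s_1,\dots,s_b\}$ draws new independent uniform codewords $\theta^1,\dots,\theta^b$. Set
$$r(s_i,a)=\big(\theta^i+a\omega,\ (\theta^1_i,\dots,\theta^b_i)\big).$$
A reward thus carries its own context's codeword and one coordinate of every codeword in the block.

*The interval.* Within a block, say that $(s_i,a,(\theta,\chi))$ and $(s_j,a',(\theta',\chi'))$ conflict if $(\theta+a\omega)_j\ne\chi'_i$ or $(\theta'+a'\omega)_i\ne\chi_j$. Condition (C1) holds by construction.

Two observations at $s_i$ with different reports have codewords $\theta+a\omega$ that differ at coordinate 0. These codewords also differ at more than $(b+1)/10-1\ge b/20$ coordinates $j\ge1$. For each such $j$, every observation at $s_j$ conflicts with one of the two. This is (C2).

Apply Theorem 1 with $H=\mathcal S$ and $1/p=d/b\le1+21M/(\eta b)$ to obtain the length bound.

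*The learning curve.* Call a context *hidden* if it does not occur in $T_M$ and its block contains at most $b/20$ draws of $T_M$. At most $M+(20M/b)b=21M\le\eta d$ contexts are not hidden.

Condition on the units drawn. If $s_i$ is hidden, the observed rewards involve at most $b/20$ coordinates of $\theta^i$, none of them coordinate 0. Since $b/20+1\le(b+1)/10$ and the codewords are independent, $\theta^i_0$ is a fair bit given $T_M$. So $r(s_i,a)$ has conditional standard deviation at least $1/2-1/n$. It follows that $V_M\ge(1-\eta)(1/2-1/n)^2$. ∎

### A.4 Proof of Theorem 4

Put $M=4\lceil n^{3/(2+\gamma)}\rceil$, $v=M^{-\gamma}$ and $\delta=\sqrt{v/n}$. Then $M\le n^2$ for large $n$, and
$$\delta\asymp M/n^2\asymp n^{-(1+2\gamma)/(2+\gamma)},\qquad M/n\to\infty,\qquad nv\to\infty .$$

**Proof of the lower bound.** Use the setup of Appendix A.2. By (4), $L_*\le4c_2v$. Fix $t\in(0,1)$ and put $\varepsilon=t/\sqrt{nv}$, so that $\varepsilon\to0$ and $\varepsilon v=t\delta$. Constants $C$ below do not depend on $t$ or $n$. We use two perturbations,
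$$g^+(u,y)=\varepsilon w(u)f(u)\,y,\qquad g^-(u,y)=\varepsilon w(u)(1-f(u))(1-y),$$
and mark the resulting objects by $\pm$.

*Both are hard to detect.* Since $\psi(x)\le(x-1)^2$, for either sign
$$\sum_yq_u(y)g^\pm(u,y)\,\psi\big(\bar q_u(y)/q_u(y)\big)\le\varepsilon w(\bar f-f)^2\le\varepsilon Ww^2(\bar f-f)^2 .$$
Lemma 1(b) gives $\mathrm E\Delta^\pm\le C\varepsilon n^2v/M\le Ct$.

Next, $|\zeta^\pm|\le\varepsilon w|r-f|$. Convexity of the KL divergence gives
$$\mathrm{KL}(\mathbb T^\pm\|\mathbb P)\le\lambda\,\mathrm E\Big[\sum_u\mu\,\psi(1+\zeta^\pm)\,\Big|\,\mathcal G\Big]\le\lambda\varepsilon^2V,$$
whose expectation is at most $Ct^2$. By Lemma 3 and Pinsker's inequality,
$$\mathrm E\,\mathrm{TV}(\mathbb P,\mathbb Q^\pm)\le C\sqrt t.\tag{11}$$

*Their values are separated.* Since $r$ is binary, the shifts in (6) are $\pm\varepsilon S^\pm(f)$, where
$$S^+(h)=\|(h-r)_+\|^2,\qquad S^-(h)=\|(r-h)_+\|^2 .$$
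Let $J^\pm=J_0\pm\varepsilon\,\mathrm E[S^\pm(f)\mid\mathcal G]$. Then $J^+-J^-=\varepsilon V$.

The map $h\mapsto\sqrt{S^\pm(h)}$ is 1-Lipschitz for $\|\cdot\|$ and is at most $\|r-h\|$. By Cauchy–Schwarz and Lemma 1(b), the first term in Lemma 1(d) is $O(v\sqrt{n/M})$. The second is $O(\sqrt{v/n})$, because here $F(x,y)^2\le(x-y)^2$. Both are $o(v)$. With Lemma 1(a) and (7),
$$\mathrm E|J(r^\pm)-J^\pm|\le C\sqrt{v/M}+o(\varepsilon v)+C\sqrt{\delta/M}=o(\delta).\tag{12}$$
The last step uses $\delta M\asymp(M/n)^2\to\infty$.

We have $\mathrm E\sqrt V\ge\sqrt{c_1v}$ and $\mathrm EV\le4c_2v$. By the Paley–Zygmund inequality, the $\mathcal G$-measurable event $V\ge c_1v/4$ has probability at least $c_1/(16c_2)$. On this event, $J^+-J^-\ge c_1t\delta/4$.

*Conclusion.* By validity and (12), the interval comes within $c_1t\delta/16$ of $J^\pm$ with $\mathbb Q^\pm$-probability at least $1-\alpha-o_P(1)$. Transfer both statements to $\mathbb P$ using (11). A union bound gives
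$$\Pr\big(|\mathrm{CI}|\ge c_1t\delta/8\big)\ge\frac{c_1(1-2\alpha)}{16c_2}-C\sqrt t-o(1).$$
For a small enough fixed $t$, the right side is eventually bounded away from zero. This proves part 1.

**Proof of the upper bound.** Use the paired environment with $n^2$ contexts and $P(s)\propto s^{-1/(1-\gamma)}$. Zipf distributions are a known source of power-law learning curves (Hutter, 2021), and we check (4) directly.

For $m\le n^2$, call $s$ *light* if $P(s)\le1/(2m)$. There are $O(m^{1-\gamma})=o(n^2)$ other contexts. Comparison with an integral shows that the light contexts have total mass $\tau_m\asymp m^{-\gamma}$, uniformly in $m$ for large $n$.

The quantity $4V_m$ is the mass of the contexts absent from $T_m$. Since $x(1-x)^m\le1/m$ on $[0,1]$,
$$4L(m)\le O(m^{1-\gamma})/m+\tau_m=O(m^{-\gamma}).$$
Each light context is absent with probability at least $1/2$. The absent light mass $X$ thus satisfies $X\le\tau_m$ and $\mathrm EX\ge\tau_m/2$. Therefore
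$$2\sigma(m)\ge\mathrm E\sqrt X\ge\mathrm EX/\sqrt{\tau_m}\ge\sqrt{\tau_m}/2,$$
and (4) holds.

Finally, apply Theorem 1 with $H=\{s:P(s)>1/(2M)\}$ and $p=1/(2M)$. The interval is valid, and under $\xi$ its length is
$$O\Big(\frac1n+\frac M{n^2}+\sqrt{\frac{\tau_M}n}\Big)=O(\delta).$$
This proves part 2. ∎
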